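\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mydef}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{The matched filter and the capacity of LTI discrete channels with independent uniform phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bombar and Fish proved that a discrete linear time invariant (LTI) channel with white Gaussian noise has positive asymptotic capacity if its taps have independent uniform phases, have total power one, and are known to the receiver. Their argument rests on a delocalisation theorem of Ball and Nazarov. We give a short proof which uses only Pythagoras' theorem and basic properties of differential entropy. Under the same assumptions, it shows that at signal to noise ratio $P$ the capacity per symbol is at least $\log(1+P/(1+P))$, for every block length and every power profile.
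\end{abstract}

\begin{IEEEkeywords}
LTI channels, phase independence, Shannon capacity, matched filter.
\end{IEEEkeywords}

\section{\textbf{Introduction}}

A discrete linear time invariant (LTI) channel of block length $N$ turns an input $\x\in\C^N$ into the output
\begin{equation}
\label{channel}
\y=H_N\x+\omega,\qquad H_N=\sum_{m=0}^{N-1}\alpha_mX_m\pi_m .
\end{equation}
Here $(\pi_m\x)[n]=\x[n-m \bmod N]$, the amplitudes $\alpha_m\ge0$ are deterministic and may depend on $N$, and the phases $X_m$ are random complex numbers of modulus one. The noise $\omega$ is a circularly symmetric complex Gaussian vector with covariance $I_N$. The input, the noise and the vector of phases are mutually independent. We work under the following hypothesis of Bombar and Fish \cite{BF}.

\begin{mydef}[PI assumption]
The phase independence (PI) assumption holds if $X_0,\ldots,X_{N-1}$ are independent and each of them is uniform on the unit circle.
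\end{mydef}

Let $A_{PN}$ be the set of random inputs with $\E\|\x\|^2=PN$, where $P>0$ is the signal to noise ratio (SNR). For $P$ to be the SNR at the receiver, the amplitudes are normalised by
\begin{equation}
\label{norm}
\sum_{m=0}^{N-1}\alpha_m^2=1.
\end{equation}
The receiver knows $H_N$, so the capacity of a block is
\[
C_N=\sup_{\x\in A_{PN}}I(\x;(\y,H_N)),
\]
where $I$ is mutual information. All logarithms are natural.

\begin{remark}
The normalisation (\ref{norm}) is implicit in \cite{BF}, where the Ball--Nazarov theorem for unit weight vectors is applied to $(\alpha_m)$. It loses no generality: if $\sum_m\alpha_m^2=g>0$, then rescaling the input gives the bounds below with $gP$ in place of $P$.
\end{remark}

Our purpose is to give a simple proof of the main theorem of \cite{BF} (Theorem I.3 there), in the following explicit form.

\begin{thm}
\label{main}
Let the channel (\ref{channel}) satisfy the PI assumption and (\ref{norm}). Then for all $N\ge1$ and $P>0$,
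\begin{equation}
\label{bound}
\frac{C_N}{N}\ge\log\left(1+\frac{P}{1+P}\right).
\end{equation}
In particular, $\liminf_{N\to\infty}C_N/N>0$.
\end{thm}

The proof in \cite{BF} has three steps. Telatar's formula \cite{T} expresses $C_N$ through a log-determinant. Diagonalising $H_N$ then gives
\begin{equation}
\label{spectral}
\frac{C_N}{N}\ge\E\log(1+P|\lambda|^2),\quad \lambda=\sum_m\alpha_mX_m .
\end{equation}
Finally, the theorem of Ball and Nazarov \cite{BN} supplies an absolute constant $B$ with $\mathbb{P}(|\lambda|<\varepsilon)\le B\varepsilon$ for all $\varepsilon>0$, whence $C_N/N\ge\frac12\log(1+P/(4B^2))$. The last step can be made elementary by computing $\E|\lambda|^4$ and using the Paley--Zygmund inequality, but the argument then still passes through the determinant, the eigenvalues and a tail estimate.

We need none of these three steps. The receiver applies the adjoint operator $H_N^\dag$, known as the matched filter. The result is $\x$ plus a sum of mutually orthogonal error terms, so Pythagoras' theorem gives the mean square error. The theorem follows at once.

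\begin{remark}
The ingredients are well known in communication theory. Bounding mutual information by the error of a linear estimate of a Gaussian input is the method of M\'edard \cite{M}; see also Equations (6) and (7) in \cite{PKF}. Closest to our argument is the work of Pitarokoilis, Mohammed and Larsson on large antenna arrays with Gaussian taps. They apply a matched filter at the transmitter \cite{PML1} or at the receiver \cite{PML2}, and treat the remaining interference as noise. The rate in \cite{PML1} does not depend on the power profile and has the same form as (\ref{bound}). Our contribution is to observe that this approach proves the theorem of \cite{BF}, and that under the PI assumption it reduces to one orthogonal expansion.
\end{remark}

Sections \ref{sec-filter} and \ref{sec-capacity} contain the whole proof of Theorem \ref{main}. The right side of (\ref{bound}) stays bounded as $P\to\infty$, unlike the estimate obtained in the proof in \cite{BF}. As a supplement, we show in the Appendix that the same expansion also improves that estimate for every $P$ (a channel with one tap forces $B\ge1$).

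\begin{thm}
\label{second}
Under the assumptions of Theorem \ref{main}, we have $C_N/N\ge\frac12\log(1+2P)$.
\end{thm}

\section{\textbf{On the matched filter under the PI assumption}}
\label{sec-filter}

The shifts $\pi_m$ are unitary. Hence, by (\ref{norm}), the terms with equal indices in the product $H_N^\dag H_N$ add up to the identity:
\begin{equation}
\label{gram}
H_N^\dag H_N=I_N+\sum_{j\ne k}\overline{X_j}X_k\,\alpha_j\alpha_k\,\pi_j^\dag\pi_k .
\end{equation}

\begin{remark}
\label{orth}
The random variables
\[
1,\qquad \overline{X_j},\qquad \overline{X_j}X_k\quad(j\ne k)
\]
form an orthonormal family. Indeed, since $\overline{X_j}=X_j^{-1}$, they are distinct monomials $\prod_mX_m^{\nu_m}$ with $\nu\in\Z^N$. Distinct monomials are orthonormal because the $X_m$ are independent and $\E X_m^r=0$ for every integer $r\ne0$.
\end{remark}

\begin{lemma}
\label{mse}
For every $\x\in A_{PN}$ and every real $c$,
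\[
\E\|\x-cH_N^\dag\y\|^2\le N\left[(1-c)^2P+c^2(P+1)\right].
\]
\end{lemma}

\begin{proof}
By (\ref{channel}) and (\ref{gram}),
\begin{align*}
\x-cH_N^\dag\y=(1-c)\x
&-c\sum_{j\ne k}\overline{X_j}X_k\,\alpha_j\alpha_k\,\pi_j^\dag\pi_k\x\\
&-c\sum_j\overline{X_j}\,\alpha_j\,\pi_j^\dag\omega .
\end{align*}
Fix $\x$ and $\omega$, and average the squared norm over the phases. By Remark \ref{orth} all cross terms vanish. Since the shifts preserve norms, what remains is
\[
(1-c)^2\|\x\|^2+c^2\sum_{j\ne k}\alpha_j^2\alpha_k^2\,\|\x\|^2+c^2\|\omega\|^2 .
\]
Now use $\sum_{j\ne k}\alpha_j^2\alpha_k^2\le(\sum_j\alpha_j^2)^2=1$, together with $\E\|\x\|^2=PN$ and $\E\|\omega\|^2=N$.
\end{proof}

\section{\textbf{On the positivity of the capacity}}
\label{sec-capacity}

We write $h$ for differential entropy and recall three textbook facts \cite[Chapter 8]{CT}. Translation does not change entropy. Conditioning does not increase entropy. Lastly, a random vector $\z\in\C^N$ with $\E\|\z\|^2\le ND$ satisfies
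\begin{equation}
\label{maxent}
h(\z)\le N\log(\pi eD),
\end{equation}
with equality for the circularly symmetric Gaussian vector with covariance $DI_N$.

\subsection{\textbf{Proof of Theorem \ref{main}}}

Let $\x\in A_{PN}$ be circularly symmetric Gaussian with covariance $PI_N$. Put $c=P/(2P+1)$ and $\z=\x-cH_N^\dag\y$. Lemma \ref{mse} gives $\E\|\z\|^2\le ND$, where
\[
D=\frac{(P+1)^2P+P^2(P+1)}{(2P+1)^2}=\frac{P(P+1)}{2P+1}.
\]
Given $(\y,H_N)$, the vector $\z$ is a translate of $\x$. Therefore
\begin{align*}
I(\x;(\y,H_N))&=h(\x)-h(\z\mid\y,H_N)\\
&\ge h(\x)-h(\z)\\
&\ge N\log(\pi eP)-N\log(\pi eD)\\
&=N\log\frac{2P+1}{P+1},
\end{align*}
where the second inequality is (\ref{maxent}). This proves (\ref{bound}). \qed

\section{\textbf{Concluding Remarks}}

We end with three comments on the scope of the argument.

\begin{itemize}
\item The proof uses no property of the $\pi_m$ other than unitarity. Thus Theorem \ref{main} remains true when they are replaced by any finite family of fixed unitary operators. This includes the time-frequency shifts of a delay-Doppler channel, which in general have no common eigenbasis.

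\item The distribution of the noise enters only through $\E\|\omega\|^2=N$. Hence (\ref{bound}) holds for any noise of this power that is independent of the input and the phases, whether or not it is white or Gaussian.

\item At high SNR, deeper results on the sum $\lambda$ give more than our bounds. The sharp Khinchin inequality for uniform phases states that $\E\log|\lambda|^2\ge-\log2$; see K\"onig \cite{K}, and \cite{RTW}, where a gap in his proof is repaired. With (\ref{spectral}) and the convexity of $s\mapsto\log(1+Pe^s)$, it yields $C_N/N\ge\log(1+P/2)$. We neither use nor reprove this inequality, or the separate delocalisation Theorems I.6 and I.7 of \cite{BF}.
\end{itemize}

\appendix[Proof of Theorem \ref{second}]

This is a fourth moment argument. Capacity bounds in terms of the fourth moment of the fading are familiar from the study of wideband channels; see for example \cite{GDME}.

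Put $G=H_N^\dag H_N$. By (\ref{gram}) and Remark \ref{orth}, every fixed unit vector $u$ satisfies $\E\langle Gu,u\rangle=1$ and
\[
\E\|Gu\|^2=1+\sum_{j\ne k}\alpha_j^2\alpha_k^2\le2.
\]
Summing over an orthonormal basis gives $\E\tr G=N$ and $\E\tr G^2\le2N$. Let $Z\ge0$ be one of the $N$ eigenvalues of $G$, chosen uniformly at random. Then $\E Z=1$ and $\E Z^2\le2$. For $t\ge0$, the Cauchy--Schwarz inequality gives
\[
\E\frac{Z}{1+tZ}\ge\frac{(\E Z)^2}{\E[Z(1+tZ)]}\ge\frac1{1+2t}.
\]
Integrating over $0\le t\le P$, we obtain
\[
\E\log(1+PZ)\ge\tfrac12\log(1+2P).
\]
Take the Gaussian input of Section \ref{sec-capacity}. Given $H_N$, the output is Gaussian with covariance $I_N+PH_NH_N^\dag$, and $H_NH_N^\dag$ has the same eigenvalues as $G$. Hence
\begin{align*}
C_N&\ge h(\y\mid H_N)-h(\omega)\\
&=\E\log\det(I_N+PG)\\
&=N\,\E\log(1+PZ)\ge\tfrac N2\log(1+2P).
\end{align*}
This proves Theorem \ref{second}. \qed

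\end{document}
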